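# The storage capacity of multi-state neural networks with local, order-independent learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study networks of $N$ neurons with $q$ states that store $N/(\gamma\log N)$ patterns whose entries are independent with a fixed common law. A synapse may hold any order-independent function of the entries at its two ends. A neuron may apply any function to its own synapses and to the states of the other neurons. We show that the largest fraction of patterns that can be fixed points is asymptotically a step function of $\gamma$, with values in $\{1,1/2,\dots,1/q\}$ and explicit jump points $\gamma_1\ge\dots\ge\gamma_{q-1}$. The threshold for the stability of all patterns is $2\gamma_1$. The threshold for correcting every single error in one step is $\gamma_1$, even if self-interaction is allowed. A pair Hamiltonian attains both thresholds. For ternary patterns of activity $p$ one has $\gamma_1=\max\{p,\,4p(1-p)/(2-p)\}$. The resulting capacity is at least four times the bound of Löwe and Vermet for the threshold network, and at least five times their bound for the Blume–Emery–Griffiths network.

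Mathematics Subject Classification: 82C32, 60K35, 60F10

## 1. Introduction

The Hopfield model with $N$ neurons keeps a given random pattern as a fixed point up to a load of $N/(2\log N)$ patterns, and keeps all of them up to half that load [MPRV87, B99]. For patterns with entries in $\{-1,0,+1\}$ there is no equally canonical network. Baram and Sal'ee [BS92] added a threshold to the Hopfield dynamics. An argument based on mutual information [DK00, BoVe02] led instead to the Blume–Emery–Griffiths (BEG) network, which was proposed as the optimal choice.

Löwe and Vermet [LV05] compared the two. For $M=N/(\gamma\log N)$ patterns of fixed activity $p$, they proved that a given pattern is stable with high probability if $\gamma>8p$ in the threshold network, and if

$$\gamma>\gamma^*(p):=\max\Big\{\frac{2((1-p)^2+1)}{p},\ \frac{p((1-p)^2+1)}{2(1-p)^2}\Big\}$$

in the BEG network. These bounds made them doubt that the BEG rule is optimal, and they pointed out that a different prefactor improves it. Later rigorous work treated Potts networks [LV07] and the BEG network with vanishing activity [HL17]. We ask how far the constant can be improved when both the synapses and the neurons may be redesigned, as long as learning stays local and independent of the order of the patterns.

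The optimization of local rules has a long history; see [P92], and [LKRH26] for a recent numerical comparison. Dayan and Willshaw [DW91] showed that the covariance rule has the best signal-to-noise ratio among additive rules. The closest work to ours is that of Knoblauch [K11], who, following [LE89], derived a Bayes-optimal rule for binary neurons from the co-activation counts at the synapses.

Signal-to-noise and Bayesian arguments concern the decision of one neuron. They do not bound the probability that a whole pattern is stable, because neurons can coordinate their errors. Suppose that each binary neuron takes the value that makes the product of all spins equal to $+1$. Then half of the patterns are fixed points, however many there are. This strategy is familiar from hat guessing games [BHKL08].

We determine exactly what such coordination can achieve. It cannot raise the load up to which a pattern is stable with high probability. Beyond that load it saves a fraction $1/k$ of the patterns, where $k$ is the largest number of states that a neuron confuses pairwise. The main tool is a second moment inequality for arbitrary functions of the synapses of different neurons. To our knowledge, the upper bounds are new even for binary patterns.

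Section 2 defines the class of networks and the optimal ones. The results are stated in section 3 and proved in section 4. Section 5 lists what is left open.

## 2. The basic setup

Fix $q\ge2$, the set of states $A=\{1,\dots,q\}$ and probabilities $\pi_1\ge\dots\ge\pi_q>0$. The patterns $\xi^1,\dots,\xi^M\in A^N$ have independent entries with $\mathbb P(\xi_i^\mu=a)=\pi_a$. Throughout,

$$M=\Big\lfloor\frac{N}{\gamma\log N}\Big\rfloor$$

for a fixed $\gamma>0$. In the *ternary case* the states are renamed $0,+1,-1$ and have probabilities $1-p,\ p/2,\ p/2$, where $0<p<1$.

### 2.1. Local networks

For $i\ne j$ define the *table* of the pair $(i,j)$ and the *row* of neuron $i$ by

$$C_{ij}(a,b)=\operatorname{card}\{\mu:\xi_i^\mu=a,\ \xi_j^\mu=b\},\qquad R_i=(C_{ij})_{j\ne i}.$$

A function of $(\xi_i^\mu,\xi_j^\mu)_{\mu\le M}$ is invariant under reordering of the patterns precisely when it is a function of $C_{ij}$.

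A *local network* is a map $T=(T_i)_{i\le N}:A^N\to A^N$ of the form

$$T_i(\sigma)=F_i\big(R_i,(\sigma_j)_{j\ne i}\big).$$

The functions $F_i$ are arbitrary and may depend on $N$, $M$ and $\pi$. If $F_i$ may also depend on $\sigma_i$, we speak of a local network *with self-interaction*. Our bounds are uniform in the $F_i$, so they extend to rules that use independent randomness.

The pattern $\xi^\mu$ is *stable* if $T\xi^\mu=\xi^\mu$. We write $S_N(T)$ for the fraction of stable patterns.

In the ternary case put $\eta_i^\mu=(\xi_i^\mu)^2-p$ and

$$J_{ij}=\frac1{p^2N}\sum_\mu\xi_i^\mu\xi_j^\mu,\qquad K_{ij}=\frac1{p^2(1-p)^2N}\sum_\mu\eta_i^\mu\eta_j^\mu .$$

The threshold and BEG networks compute $T_i(\sigma)$ from $\sum_{j\ne i}J_{ij}\sigma_j$ and $\sum_{j\ne i}K_{ij}\sigma_j^2$, so both are local. Clipped, covariance and Bayesian synapses are also functions of the tables. Pseudo-inverse and perceptron learning are not local in this sense.

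### 2.2. The optimal networks

Let $\kappa(a,b)=\mathbf 1_{\{a=b\}}/\pi_a-1$ and

$$\Phi_i(a,\sigma)=\frac1N\sum_{j\ne i}\sum_{\mu=1}^M\kappa(a,\xi_i^\mu)\,\kappa(\sigma_j,\xi_j^\mu)-\frac{q-1}{2\pi_a}.$$

For $1\le k\le q$, let $T_i^{(k)}(\sigma)$ be the state $a$ that maximizes $\Phi_i(a,\sigma)$ subject to

$$\min\{a,k\}+\sum_{j\ne i}\min\{\sigma_j,k\}\equiv0\pmod k. \tag{2.1}$$

Ties are broken in favour of the smallest state. Each $T^{(k)}$ is a local network.

For $k=1$ the constraint is void, and $T^{(1)}$ is the zero-temperature dynamics of

$$H_N(\sigma)=-\frac1{2N}\sum_{i\ne j}\sum_\mu\kappa(\sigma_i,\xi_i^\mu)\,\kappa(\sigma_j,\xi_j^\mu)+\frac{q-1}2\sum_i\frac1{\pi_{\sigma_i}}.$$

This is a covariance rule with particular weights and thresholds. For uniform $\pi$ it is Kanter's Potts network [K88], whose capacity for exact retrieval was studied in [LV07].

**Remark 2.1.** In the ternary case $\kappa(a,b)=ab/p+(a^2-p)(b^2-p)/(p(1-p))$. Up to a constant, $H_N(\sigma)$ is therefore

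$$-\frac12\sum_{i\ne j}\Big(J_{ij}\sigma_i\sigma_j+K_{ij}(\sigma_i^2-p)(\sigma_j^2-p)+2D_{ij}\sigma_i(\sigma_j^2-p)\Big)+\frac{2-3p}{p(1-p)}\sum_i\sigma_i^2,$$

where $D_{ij}=\frac{1}{p^2(1-p)N}\sum_\mu\xi_i^\mu\eta_j^\mu$. It differs from the BEG Hamiltonian by the centring of $\sigma_i^2$, the mixed coupling $D_{ij}$ and a crystal field.

## 3. Results

Define $\gamma_0=\infty$, $\gamma_q=0$ and

$$\gamma_k=\frac{8\,\pi_k\pi_{k+1}}{(q-1)(\pi_k+\pi_{k+1})},\qquad 1\le k\le q-1.$$

This sequence is non-increasing. Our first result gives the optimal fraction of stable patterns.

**Theorem 3.1.** *Let $1\le k\le q$ and $\gamma_k<\gamma<\gamma_{k-1}$.*

*(1) For every $\varepsilon>0$,*
$$\sup_T\ \mathbb P\big(S_N(T)>1/k+\varepsilon\big)\to0,$$
*where the supremum is over all local networks.*

*(2) $S_N(T^{(k)})\to1/k$ in probability.*

*In particular, $\sup_T\mathbb P(T\xi^1=\xi^1)\to1/k$.*

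When all patterns are required to be stable, there is a single threshold.

**Theorem 3.2.** *Let $T$ range over all local networks.*

*(1) If $\gamma<2\gamma_1$, then $\sup_T\mathbb P(\text{all patterns are stable})\to0$.*

*(2) If $\gamma>2\gamma_1$, then*
$$\inf_T\ \mathbb P(\text{some pattern is unstable})=N^{2-\gamma/\gamma_1+o(1)},$$
*and $T^{(1)}$ attains this exponent.*

*(3) If $\gamma>3\gamma_1$, then almost surely all patterns are stable under $T^{(1)}$ for all large $N$.*

With self-interaction, stability alone is trivial, since the identity map is allowed. Error correction is not, and its threshold is again $\gamma_1$. Write $\operatorname{dist}$ for the Hamming distance.

**Theorem 3.3.**

*(1) Let $\gamma>\gamma_1$. With probability tending to one, $T^{(1)}\sigma=\xi^1$ for all $\sigma$ with $\operatorname{dist}(\sigma,\xi^1)\le N^{1/3}$. Moreover, there is $\delta>0$ such that $\mathbb P(T^{(1)}\sigma=\xi^1)\to1$ whenever $\operatorname{dist}(\sigma,\xi^1)\le\delta N$ and $(\sigma,\xi^1)$ is independent of the other patterns.*

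*(2) Let $\gamma<\gamma_1$. Uniformly over all local networks with self-interaction,*
$$\mathbb P\big(T\sigma=\xi^1\text{ for all }\sigma\text{ with }\operatorname{dist}(\sigma,\xi^1)=1\big)\to0 .$$

**Remarks 3.4.**

(1) In the ternary case $\gamma_1$ is the larger and $\gamma_2$ the smaller of $p$ and $4p(1-p)/(2-p)$. For $p\ne2/3$ all three values $1$, $1/2$, $1/3$ occur in theorem 3.1. The capacities for one pattern, in units of $N/\log N$, compare as follows.

| $p$ | threshold bound $1/(8p)$ | BEG bound $1/\gamma^*(p)$ | optimum $1/\gamma_1$ |
|---|---|---|---|
| 0.1 | 1.25 | 0.028 | 5.28 |
| 0.5 | 0.25 | 0.2 | 1.5 |
| 0.9 | 0.139 | 0.022 | 1.11 |

(2) For every $p$ we have $4<8p/\gamma_1\le8$ and $\gamma^*(p)/\gamma_1\ge5$. To see the latter, put $s=1-p$. For $s\le1/3$ the ratio is at least $(1+s^{-2})/2\ge5$. For $s\ge1/3$ it is at least $(1+s^2)(1+s)/(2s(1-s)^2)$, which equals $5$ at $s=1/3$ and increases from there. The constant $2/p$ stated in [LV05, remarks 3.4] for a rescaled BEG rule exceeds $2\gamma_1$.

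(3) For unbiased binary patterns $\gamma_1=2$. Thus no local network improves on the constants in the Hopfield capacities $N/(2\log N)$ and $N/(4\log N)$. In the ternary case, by contrast, $\gamma_1\to1$ as $p\to1$: a small fixed density of zeros roughly doubles the capacity.

## 4. Proofs

For $a\ne b$ put

$$d_{ab}=\frac1{\pi_a}+\frac1{\pi_b},\qquad c_{ab}=\frac{\gamma(q-1)d_{ab}}8,$$

so that $c_{k,k+1}=\gamma/\gamma_k$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(\exp(-\mathrm{const}\cdot M^{0.1}))$ for a positive constant. It remains negligible when multiplied by a power of $N$. All estimates are uniform in the network, in the sites and in the variables on which we condition.

Call $x\in A^N$ *balanced* if each state $a$ occurs in $x$ between $N\pi_a-N^{2/3}$ and $N\pi_a+N^{2/3}$ times. In that case

$$\sum_j(1/\pi_{x_j}-1)=(q-1+o(1))N. \tag{4.1}$$

We use Hoeffding's inequality [H63]: a sum of $m$ variables with values in $[0,1]$, either independent or sampled without replacement, deviates from its mean by at least $t$ with probability at most $2e^{-2t^2/m}$. In particular, a pattern is unbalanced with negligible probability.

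We begin with the assertions about $T^{(k)}$. As in [LV05], they follow from the exponential Markov inequality.

**Proof of theorem 3.1(2), theorem 3.3(1) and the positive parts of theorem 3.2.** We claim that for each $\varepsilon>0$ there is $\delta>0$ with the following property. If $N$ is large, $x$ is balanced, $\operatorname{dist}(\sigma,x)\le\delta N$ and $x_i=a\ne b$, then

$$\mathbb P\big(\Phi_i(b,\sigma)\ge\Phi_i(a,\sigma)-\delta\ \big|\ \xi^1=x\big)\le N^{-c_{ab}+\varepsilon}. \tag{4.2}$$

We have $\kappa(b,a)-\kappa(a,a)=-1/\pi_a$, and $\sum_{j\ne i}\kappa(\sigma_j,x_j)=(q-1+O(\delta))N$ by (4.1). Hence

$$\Phi_i(b,\sigma)-\Phi_i(a,\sigma)=-\frac{(q-1)d_{ab}}2+O(\delta)+\frac1N\sum_{\mu\ge2}Y_\mu Y'_\mu,$$

where $Y_\mu=\kappa(b,\xi_i^\mu)-\kappa(a,\xi_i^\mu)$ and $Y'_\mu=\sum_{j\ne i}\kappa(\sigma_j,\xi_j^\mu)$. All these variables are independent. The variable $Y_\mu$ is bounded with $\mathbb EY_\mu^2=d_{ab}$. The variable $Y'_\mu$ is a sum of bounded, centred, independent terms and has variance $v=(q-1+O(\delta))N$. For $t=1/(2M)$ we obtain

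$$\mathbb Ee^{tY_\mu Y'_\mu}=\mathbb E\exp\big(\tfrac12t^2Y_\mu^2v+O(Nt^3)\big)=\exp\big(\tfrac12t^2d_{ab}v+o(1/M)\big).$$

The probability in (4.2) is therefore at most

$$\exp\Big(-\frac NM\Big(\frac{(q-1)d_{ab}}4-\frac{(q-1)d_{ab}}8-O(\delta)\Big)\Big),$$

which proves the claim.

Let $\gamma>\gamma_k$. Then $c_{ab}>1$ for all distinct $a,b\ge k$. A pattern $x$ can be stable under $T^{(k)}$ only if $\sum_j\min\{x_j,k\}\equiv0\pmod k$. This condition has probability tending to $1/k$, and it holds independently for different patterns. If it holds, (2.1) admits only the state $x_i$ when $x_i<k$, and only the states $k,\dots,q$ otherwise. By (4.2) and a union bound, the expected fraction of patterns that satisfy the condition but are unstable tends to zero. This proves theorem 3.1(2).

Since $c_{ab}\ge\gamma/\gamma_1$ for all $a\ne b$, a union bound over sites and patterns shows that $T^{(1)}$ has an unstable pattern with probability at most $N^{2-\gamma/\gamma_1+o(1)}$. This is the upper bound in theorem 3.2(2). Part (3) follows from the Borel–Cantelli lemma.

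The second assertion of theorem 3.3(1) follows from (4.2) by a union bound over sites. For the first, take $\sigma=x$ in (4.2): with high probability the correct state wins by a margin $\delta$ at every site. By Hoeffding's inequality, with high probability all sums $\sum_\mu\kappa(a,\xi_i^\mu)\kappa(s,\xi_j^\mu)$ with $i\ne j$ are at most $M^{0.55}$ in modulus. Changing $N^{1/3}$ spins then changes each $\Phi_i$ by $o(1)$. □

For the converse statements we condition on the state counts at each neuron. Let $X_i=(\xi_i^\mu)_{\mu\le M}$ be the $i$th *column*. Let $n_i(a)$ be the number of its entries equal to $a$, and put $\nu_i=n_i/M$. Except with negligible probability,

$$|n_i(a)-M\pi_a|\le M^{0.55}\quad\text{for all }i,a.$$

**From now on we fix $n=(n_i)$ with this property.** It suffices to prove the remaining assertions under the conditional law $\mathbb P_n$.

Under $\mathbb P_n$ the columns are independent and uniformly arranged, and the patterns are exchangeable. Each pattern has law $\nu=\bigotimes_i\nu_i$ and is unbalanced with negligible probability. Write $\mathbb P_n^x=\mathbb P_n(\,\cdot\mid\xi^1=x)$ and

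$$r_{ij}(a,b)=\frac{C_{ij}(a,b)}{M\nu_i(a)\nu_j(b)}.$$

These variables are bounded, have $\mathbb P_n$-mean one and satisfy $\sum_s\nu_j(s)r_{ij}(a,s)=1$.

Given $X_i$, the tables $C_{ij}$, $j\ne i$, are independent. Their conditional laws do not depend on $X_i$, by invariance under permutations of the patterns (of patterns $2,\dots,M$ in the case of $\mathbb P_n^x$). Hence *the tables in one row are independent under $\mathbb P_n$ and under $\mathbb P_n^x$*. Moreover, $\mathbb P_n(\xi_i^1=a,\xi_j^1=b\mid C_{ij})=C_{ij}(a,b)/M$. By Bayes' formula, the law of $R_i$ under $\mathbb P_n^x$ has density

$$\prod_{j\ne i}r_{ij}(x_i,x_j) \tag{4.3}$$

with respect to its law under $\mathbb P_n$.

Call a value of $C_{ij}$ *typical* if each entry is within $M^{0.55}$ of $M\nu_i(a)\nu_j(b)$. Then $r_{ij}=1+O(M^{-0.45})$. By Hoeffding's inequality and (4.3), a table is atypical with negligible probability under both measures.

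We need two lemmas, whose proofs are given at the end of the section. The first measures how well one neuron can distinguish two states.

**Lemma 4.1.** *Let $a\ne b$.*

*(i) For $i\ne j$ and $s\in A$,*
$$\mathbb E_n\sqrt{r_{ij}(a,s)r_{ij}(b,s)}=1-(1+o(1))\frac{d_{ab}(1/\pi_s-1)}{8M}.$$

*(ii) Let $x$ be balanced with $x_i=a$. Let $y_i=b$, and let $y$ differ from $x$ in at most one further site. If $P$ and $P'$ are the laws of $R_i$ under $\mathbb P_n^x$ and $\mathbb P_n^y$, then both*
$$\sum_R\sqrt{P(R)P'(R)}\qquad\text{and}\qquad\sum_R\min\{P(R),P'(R)\}$$
*are of the form $N^{-c_{ab}+o(1)}$.*

In the situation of (ii), any function $F$ of the row satisfies

$$\mathbb P_n^x\big(F(R_i)\ne a\big)+\mathbb P_n^y\big(F(R_i)\ne b\big)\ge N^{-c_{ab}-o(1)}, \tag{4.4}$$

because $F(R)$ cannot equal both $a$ and $b$.

The second lemma limits the extent to which neurons can coordinate through their synapses.

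**Lemma 4.2.** *Let $f_1,\dots,f_N$ be arbitrary functions with values in $[0,1]$, and put*
$$f_i^\mu=f_i(R_i,\xi^\mu),\qquad\lambda(x)=\sum_i\mathbb E_n^xf_i^1,\qquad\rho_i=\mathbb E_n[f_i^1\mid R_i],\qquad Z=\sum_{i,\mu}f_i^\mu .$$

*(i) For every $x$,*
$$\mathbb E_n^x\Big(\sum_if_i^1\Big)^2\le(1+o(1))\big(\lambda(x)^2+2\lambda(x)\big)+\mathrm{negl}.$$

*(ii) We have*
$$\mathbb E_nZ^2\le(1+o(1))\Big((\mathbb E_nZ)^2+2\,\mathbb E_nZ+M\,\mathbb E_n\lambda(\xi^1)^2+2M^2\sum_i\mathbb E_n\rho_i^2\Big)+\mathrm{negl}.$$

By (i) and the Cauchy–Schwarz inequality, for fixed $\delta>0$,

$$\lambda(x)>N^\delta\quad\Longrightarrow\quad\mathbb P_n^x\big(f_i^1=0\text{ for all }i\big)=o(1). \tag{4.5}$$

**Proof of theorem 3.1(1).** We may assume $k\ge2$. Choose $\delta>0$ with $\gamma/\gamma_{k-1}<1-2\delta$. Then $c_{ab}<1-2\delta$ for all distinct $a,b\le k$. Put $\tau=N^{-1+2\delta}$ and $e_i(x)=\mathbb P_n^x(T_i(x)\ne x_i)$. Define

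$$G=\Big\{x\text{ balanced}:\sum_ie_i(x)\le N^\delta\Big\},\qquad G_i=\{x\in G:x_i\le k,\ e_i(x)<\tau\}.$$

These sets depend only on $n$ and on the functions $F_i$. By (4.5), applied to the error indicators,

$$\mathbb P_n(\xi^1\notin G,\ \xi^1\text{ is stable})=o(1). \tag{4.6}$$

We bound $\nu(G)$ by a weighted form of the clique bound for independent sets in Cartesian powers of a graph (compare [HYZ94]). If $x$ and $y$ differ only at $i$, then $T_i(x)$ and $T_i(y)$ are the same function of $R_i$. If they are also balanced and $x_i,y_i\le k$, then (4.4) gives $e_i(x)+e_i(y)\ge2\tau$ for large $N$. So each choice of $(x_j)_{j\ne i}$ has at most one extension in $G_i$, and

$$\sum_{x\in G_i}\frac{\nu(x)}{\nu_i(x_i)}\le1 .$$

On the other hand, each $x\in G$ is balanced and has at most $N^{1-\delta}$ sites with $e_i(x)\ge\tau$. Therefore

$$\sum_{i:\,x\in G_i}\frac1{\nu_i(x_i)}\ge(k-o(1))N .$$

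Summing the first inequality over $i$ and inserting the second gives $\nu(G)\le1/k+o(1)$.

The fraction of patterns in $G$ has mean $\nu(G)$. Its variance is $o(1)$, because lemma 4.3 below, applied to the pairs $(\xi_l^1,\xi_l^2)$, gives $\mathbb P_n(\xi^1,\xi^2\in G)\le\nu(G)^2+o(1)$. By (4.6), the fraction of patterns that are stable and lie outside $G$ has mean $o(1)$. The inequalities of Chebyshev and Markov finish the proof. □

**Proof of theorem 3.2(1) and of the lower bound in (2).** Write $c=c_{12}=\gamma/\gamma_1$. If $x_i\le2$, let $x^{[i]}$ be obtained from $x$ by exchanging the states $1$ and $2$ at site $i$. Put

$$L_i(R,x)=\frac{\mathbb P_n^{x^{[i]}}(R_i=R)}{\mathbb P_n^x(R_i=R)},$$

with value $0$ if the denominator vanishes. Let $f_i(R_i,x)=\min\{1,L_i(R_i,x)\}$ if $x_i\le2$, both $x$ and $x^{[i]}$ are balanced, and $T_i(x)\ne x_i$. Let $f_i(R_i,x)=0$ otherwise. Then $Z>0$ implies that some pattern is unstable.

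If $x$ and $x^{[i]}$ are balanced, neuron $i$ errs on at least one of them, whatever its row. Hence lemma 4.1(ii) gives

$$\mathbb E_n^xf_i^1+\mathbb E_n^{x^{[i]}}f_i^1\ge N^{-c-o(1)}.$$

Such $x$ have total $\nu$-measure $\pi_1+\pi_2+o(1)$, and $\nu(x)/\nu(x^{[i]})$ is bounded away from $0$ and $\infty$. Thus $\mathbb E_nf_i^1\ge N^{-c-o(1)}$. Conversely, $f_i\le\sqrt{L_i}$, so the same lemma gives $\mathbb E_n^xf_i^1\le N^{-c+o(1)}$ for all $x$. Consequently,

$$\mathbb E_nZ=N^{2-c+o(1)},\qquad\max_x\lambda(x)\le N^{1-c+o(1)}. \tag{4.7}$$

Next, (4.3) and $f_i\le\sqrt{L_i}$ yield

$$\rho_i=\sum_x\nu(x)f_i(R_i,x)\prod_{j\ne i}r_{ij}(x_i,x_j)\le\prod_{j\ne i}\beta_j,\qquad\beta_j:=\sum_s\nu_j(s)\sqrt{r_{ij}(1,s)r_{ij}(2,s)}.$$

The $\beta_j$ are independent and lie in $[0,1]$. On a typical table,

$$1-\beta_j=\frac12\sum_s\nu_j(s)\Big(\sqrt{r_{ij}(1,s)}-\sqrt{r_{ij}(2,s)}\Big)^2=O(M^{-0.9}),$$

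so $\mathbb E_n(1-\beta_j)^2=o(1/M)$. By lemma 4.1(i), $\mathbb E_n(1-\beta_j)=(1+o(1))(q-1)d_{12}/(8M)$. It follows that

$$\mathbb E_n\rho_i^2\le\prod_{j\ne i}\mathbb E_n\beta_j^2=N^{-2c+o(1)}. \tag{4.8}$$

By (4.7) and (4.8), the terms involving $\lambda$ and $\rho_i$ in lemma 4.2(ii) are at most $N^{3-2c+o(1)}=o((\mathbb E_nZ)^2)$. Hence

$$\mathbb P_n(Z>0)\ge\frac{(\mathbb E_nZ)^2}{\mathbb E_nZ^2}\ge(1-o(1))\frac{\mathbb E_nZ}{\mathbb E_nZ+2}.$$

This tends to one if $c<2$ and equals $N^{2-c+o(1)}$ if $c>2$. □

**Proof of theorem 3.3(2).** Choose $\delta>0$ with $c_{12}<1-2\delta$, and put $\tau=N^{-1+2\delta}$. Let $e_i(x,\sigma)=\mathbb P_n^x(T_i(\sigma)\ne x_i)$. Let $G$ now be the set of balanced $x$ such that

$$\sum_{i:\,x_i\le2}e_i(x,x^{[i]})\le N^\delta\qquad\text{and}\qquad\max_{j:\,x_j\le2}\ \sum_ie_i(x,x^{[j]})\le N^\delta. \tag{4.9}$$

Suppose that $x$ is balanced and violates (4.9). Apply (4.5) to the error indicators in a sum that exceeds $N^\delta$. With $\mathbb P_n^x$-probability $1-o(1)$, some neighbour of $x$ is then not mapped to $x$. It remains to show that $\nu(G)\to0$.

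For $\sigma\in A^N$ put

$$I(\sigma)=\{i:\sigma_i\le2,\ \sigma^{[i]}\in G,\ e_i(\sigma^{[i]},\sigma)<\tau\}.$$

Let $i,j\in I(\sigma)$ be distinct. The configurations $\sigma^{[i]}$ and $\sigma^{[j]}$ differ exactly at $i$ and $j$, and their values at $i$ are $1$ and $2$ in some order. Apply (4.4) to the function $R_i\mapsto T_i(\sigma)$. It gives $e_i(\sigma^{[i]},\sigma)+e_i(\sigma^{[j]},\sigma)\ge2\tau$, so $e_i(\sigma^{[j]},\sigma)>\tau$. The second condition in (4.9), with $x=\sigma^{[j]}$, now implies

$$\operatorname{card}I(\sigma)\le1+N^{1-\delta}.$$

By the first condition, each $x\in G$ has at least $(\pi_1+\pi_2-o(1))N$ sites $i$ with $x_i\le2$ and $i\in I(x^{[i]})$. Since $\nu(x)\le\mathrm{const}\cdot\nu(x^{[i]})$, we conclude that

$$N\nu(G)\le\mathrm{const}\sum_\sigma\nu(\sigma)\operatorname{card}I(\sigma)=O(N^{1-\delta}).\qquad\square$$

We now supply the lemmas. The first uses the classical change of measure for testing two hypotheses [C52].

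**Proof of lemma 4.1.** The vector $C_{ij}(\cdot,s)$ is multivariate hypergeometric. Thus, for all states $a,b,s$,

$$\operatorname{Cov}_n\big(r_{ij}(a,s),r_{ij}(b,s)\big)=\frac1{M-1}\Big(\frac{\mathbf 1_{\{a=b\}}}{\nu_i(a)}-1\Big)\Big(\frac1{\nu_j(s)}-1\Big).$$

For $a\ne b$, $r=r_{ij}(a,s)$ and $r'=r_{ij}(b,s)$, this gives $\mathbb E_n(r-r')^2=(1+o(1))d_{ab}(1/\pi_s-1)/M$. Moreover, $\mathbb E_n\sqrt{rr'}=1-\frac12\mathbb E_n(\sqrt r-\sqrt{r'})^2$, and on typical tables $(\sqrt r-\sqrt{r'})^2=(\frac14+o(1))(r-r')^2$. This proves (i).

For (ii), write $r_j=r_{ij}(x_i,x_j)$ and $r_j'=r_{ij}(y_i,y_j)$. By (4.3), (i) and (4.1),

$$B:=\sum_R\sqrt{P(R)P'(R)}=\prod_{j\ne i}\mathbb E_n\sqrt{r_jr_j'}=N^{-c_{ab}+o(1)}.$$

Here a site $j$ with $x_j\ne y_j$, if there is one, contributes a factor $1-o(1)$.

The sum of the minima is at most $B$. For a lower bound, define a product law $\mathbb Q$ on rows by restricting the $\mathbb P_n$-law of each $C_{ij}$ to typical tables and reweighting it by $\sqrt{r_jr_j'}$. The total normalizing constant is $(1-o(1))B$. On typical tables $\ell_j:=\log(r_j/r_j')=O(M^{-0.45})$, and

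$$r_j-r_j'=2\sqrt{r_jr_j'}\,\sinh(\ell_j/2)=\sqrt{r_jr_j'}\,\ell_j+O(M^{-1.35}).$$

Since $r_j-r_j'$ has $\mathbb P_n$-mean zero and variance $O(1/M)$, we get $\mathbb E_{\mathbb Q}\ell_j=O(M^{-1.35})$ and $\mathbb E_{\mathbb Q}\ell_j^2=O(1/M)$. So $\mathbb E_{\mathbb Q}|\sum_j\ell_j|=O(\sqrt{\log N})$. By Jensen's inequality,

$$\sum_R\min\{P(R),P'(R)\}\ge(1-o(1))\,B\;\mathbb E_{\mathbb Q}\,e^{-|\sum_j\ell_j|/2}\ge B\,e^{-O(\sqrt{\log N})}.\qquad\square$$

Lemma 4.2 needs two preparations. Call a pair of finitely valued random variables *almost independent* if its law is within negligible total variation distance of a law $P$ satisfying

$$|P(u,v)-P(u)P(v)|\le\varepsilon\,P(u)P(v)\quad\text{for all }u,v,\qquad\varepsilon=O(M^{-0.2}). \tag{4.10}$$

Here $P(u)$ and $P(v)$ denote the marginals. For example, two draws without replacement from an urn with at least $\mathrm{const}\cdot M$ balls of each colour are almost independent.

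The next lemma is a hypercontractive estimate. Its tensorization step is classical; see [AG76].

**Lemma 4.3.** *Let $(U_l,V_l)$ be at most $N$ independent pairs, each almost independent, with uniform constants. For all functions $f,g$ with values in $[0,1]$,*
$$\mathbb E\big[f((U_l)_l)\,g((V_l)_l)\big]\le(1+o(1))\,\mathbb Ef\ \mathbb Eg+\mathrm{negl}.$$

**Proof.** At negligible cost we may assume that every pair satisfies (4.10) with the same $\varepsilon$. Let $\omega=1/(1-\varepsilon)$. We show that

$$\mathbb E[fg]\le\|f\|_\omega\|g\|_\omega\qquad\text{for all }f,g\ge0. \tag{4.11}$$

Consider first a single pair, and normalize $\mathbb Ef=\mathbb Eg=1$. Pinsker's inequality states that $\frac12(\mathbb E|f-1|)^2\le\mathbb Ef\log f$. Therefore

$$\begin{aligned}\mathbb E[fg]&=1+\sum_{u,v}\big(P(u,v)-P(u)P(v)\big)(f(u)-1)(g(v)-1)\\&\le1+\varepsilon\,\mathbb E|f-1|\,\mathbb E|g-1|\le\exp\big(\varepsilon\,\mathbb Ef\log f+\varepsilon\,\mathbb Eg\log g\big).\end{aligned}$$

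Jensen's inequality for the measure $f\,dP$ gives $\log\mathbb Ef^\omega\ge(\omega-1)\mathbb Ef\log f$, that is, $\log\|f\|_\omega\ge\varepsilon\,\mathbb Ef\log f$. The same holds for $g$, which proves (4.11) for one pair.

For several pairs, condition on the last one and use the induction hypothesis. Then apply the one-pair inequality to the functions $u\mapsto\|f(\cdot,u)\|_\omega$ and $v\mapsto\|g(\cdot,v)\|_\omega$.

If $f,g\le1$, then (4.11) gives $\mathbb E[fg]\le y^{1-\varepsilon}$ with $y=\mathbb Ef\,\mathbb Eg$. For $y\ge e^{-M^{0.1}}$ this is $(1+o(1))y$. For smaller $y$ it is negligible. □

**Lemma 4.4.** *Let $i,j,l$ be distinct, and condition on columns $X_i,X_j$ whose table is typical. Then:*

*(i) under $\mathbb P_n$, the pair $\big((C_{il},\xi_l^1),(C_{jl},\xi_l^2)\big)$ is almost independent;*

*(ii) under $\mathbb P_n^x$, the pair $(C_{il},C_{jl})$ is almost independent.*

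**Proof.** Write $P=\mathbb P_n(\,\cdot\mid X_i,X_j)$ and $w=C_{ij}$. Let $t(a,b,s)$ count the patterns that have values $(a,b,s)$ at $(i,j,l)$. Put

$$m(a,b,s)=M\nu_i(a)\nu_j(b)\nu_l(s),\qquad Q(z)=\sum_{a,b,s}\frac{z(a,b,s)^2}{m(a,b,s)}.$$

On non-negative integer arrays with margins $w$ and $n_l$, the probability $P(t)$ is proportional to $\prod1/t!$, the product being over all cells. It is also proportional to $\prod e^{-m}m^t/t!$, because $\prod m^t$ depends only on $n_i,n_j,n_l$. Stirling's formula gives

$$P(t)=\Gamma\,\big(1+O(M^{-0.2})\big)\,e^{-Q(t-m)/2}\qquad\text{if }\|t-m\|_\infty\le2M^{0.6}, \tag{4.12}$$

where $\Gamma$ does not depend on $t$. Each entry of $t$ is hypergeometric with mean $m(a,b,s)+O(M^{0.55})$, so

$$P\big(\|t-m\|_\infty>\tfrac12M^{0.6}\big)=O\big(e^{-\mathrm{const}\cdot M^{0.2}}\big). \tag{4.13}$$

There are at most $(M+1)^{q^3}$ arrays, and hence $\Gamma\ge\mathrm{const}\cdot M^{-q^3}$.

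Fix typical values $u$ of $C_{il}$ and $v$ of $C_{jl}$. Integer arrays with two-way margins $w,u,v$ exist if negative entries are allowed. One is

$$\begin{aligned}&w(a,b)\mathbf 1_{\{s=1\}}+u(a,s)\mathbf 1_{\{b=1\}}+v(b,s)\mathbf 1_{\{a=1\}}+M\mathbf 1_{\{a=b=s=1\}}\\&\qquad-n_i(a)\mathbf 1_{\{b=s=1\}}-n_j(b)\mathbf 1_{\{a=s=1\}}-n_l(s)\mathbf 1_{\{a=b=1\}}.\end{aligned}$$

Let $\bar w=w-M\nu_i\otimes\nu_j$, and define $\bar u,\bar v$ likewise. These tables have zero row and column sums. Every array $t$ with margins $w,u,v$ can be written as

$$(t-m)(a,b,s)=\bar w(a,b)\nu_l(s)+\bar u(a,s)\nu_j(b)+\bar v(b,s)\nu_i(a)+z(a,b,s),$$

where $z$ lies in the space $\mathcal V$ of arrays whose two-way margins all vanish. The four terms are orthogonal with respect to $Q$. Thus

$$Q(t-m)=Q_0(w)+Q_1(u)+Q_2(v)+Q(z),$$

and the first three summands are $O(M^{0.1})$.

Let $\Lambda$ be the lattice of integer arrays in $\mathcal V$. It depends only on $q$, and it spans $\mathcal V$ because $\mathcal V$ is defined by equations with integer coefficients. As $t$ runs through the integer arrays with margins $w,u,v$, the array $z$ runs through a coset $z_0+\Lambda$, and we may take $z_0=O(1)$.

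Write $z=z_0+y$. If $\|y\|_\infty\le M^{0.6}$, then $t$ is non-negative, (4.12) applies, and $Q(z)=Q(y)+O(M^{-0.4})$. Given such a $t$, the entries of $X_l$ are uniformly arranged within each cell of $(X_i,X_j)$. Hence

$$P(\xi_l^1=s,\ \xi_l^2=s'\mid t)=\big(1+O(M^{-0.4})\big)\nu_l(s)\nu_l(s').$$

All other $y$ are covered by (4.13). Let $\Theta\ge1$ be the sum of $e^{-Q(y)/2}$ over $y\in\Lambda$ with $\|y\|_\infty\le M^{0.6}$. It does not depend on $u$ or $v$. Summing over $y$ gives

$$P(C_{il}=u,\,\xi_l^1=s,\,C_{jl}=v,\,\xi_l^2=s')=\big(1+O(M^{-0.2})\big)\,\Gamma\Theta\,e^{-(Q_0(w)+Q_1(u)+Q_2(v))/2}\,\nu_l(s)\nu_l(s').$$

The error (4.13) has been absorbed, since the main term is at least $e^{-O(M^{0.1})}$.

The main term is a function of $(u,s)$ times a function of $(v,s')$. So the law conditioned on both tables being typical satisfies (4.10). This conditioning removes negligible mass, which proves (i). For (ii), fix $s=x_l$, sum over $s'$ and divide by $\nu_l(x_l)$. □

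**Proof of lemma 4.2.** We first record an inequality that holds under both $\mathbb P_n$ and $\mathbb P_n^x$. Let $g_i\ge0$ be a function of $R_i$, and put $g_{ij}=\mathbb E[g_i\mid C_{ij}]$. The tables in a row are independent, so Bessel's inequality gives $\sum_{j\ne i}\operatorname{Var}g_{ij}\le\operatorname{Var}g_i$. Since $2\operatorname{Cov}(g_{ij},g_{ji})\le\operatorname{Var}g_{ij}+\operatorname{Var}g_{ji}$, it follows that

$$\sum_{i\ne j}\mathbb E[g_{ij}g_{ji}]\le\Big(\sum_i\mathbb Eg_i\Big)^2+\sum_i\mathbb Eg_i^2. \tag{4.14}$$

(i) Work under $\mathbb P_n^x$ with $g_i=f_i^1$, and let $i\ne j$. Given $X_i$ and $X_j$, the pairs $(C_{il},C_{jl})$ with $l\ne i,j$ are independent. The variable $g_i$ is a function of their first components, and $g_j$ is a function of their second components. By permuting patterns $2,\dots,M$, we see that $\mathbb E_n^x[g_i\mid X_i,X_j]$ depends only on $C_{ij}$, so it equals $g_{ij}$. Atypical values of $C_{ij}$ have negligible probability. Hence lemmas 4.3 and 4.4(ii) give

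$$\mathbb E_n^x[g_ig_j]\le(1+o(1))\,\mathbb E_n^x[g_{ij}g_{ji}]+\mathrm{negl}.$$

Sum over $i\ne j$, apply (4.14) and add the diagonal terms. Since $\sum_i\mathbb E_n^xg_i^2\le\lambda(x)$, this proves (i).

(ii) Expand $Z^2$. By (i), the terms in which the two pattern indices agree contribute at most

$$(1+o(1))\big(M\,\mathbb E_n\lambda(\xi^1)^2+2\,\mathbb E_nZ\big)+\mathrm{negl}.$$

By exchangeability, the other terms contribute at most $M^2\sum_{i,j}\mathbb E_n[f_i^1f_j^2]$. We shall use that the joint law of two draws without replacement from $M$ objects is at most $M/(M-1)$ times the product of its marginals.

Let $i\ne j$. If $C_{ij}$ is typical, lemmas 4.3 and 4.4(i) give

$$\mathbb E_n[f_i^1f_j^2\mid X_i,X_j]\le(1+o(1))\,\mathbb E_n[f_i^1\mid X_i,X_j]\ \mathbb E_n[f_j^2\mid X_i,X_j]+\mathrm{negl}.$$

The first conditional expectation on the right depends only on $C_{ij}$ and $(\xi_i^1,\xi_j^1)$. The second depends only on $C_{ij}$ and $(\xi_i^2,\xi_j^2)$. Given $C_{ij}$, these two pairs are draws without replacement from the table. With $\rho_{ij}=\mathbb E_n[\rho_i\mid C_{ij}]$ we obtain

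$$\mathbb E_n[f_i^1f_j^2]\le(1+o(1))\,\mathbb E_n[\rho_{ij}\rho_{ji}]+\mathrm{negl}.$$

By (4.14), the terms with $i\ne j$ therefore contribute at most

$$(1+o(1))\Big((\mathbb E_nZ)^2+M^2\sum_i\mathbb E_n\rho_i^2\Big)+\mathrm{negl}.$$

Finally let $i=j$. Condition on $X_i$ and on a row $R_i$ of typical tables. The pairs $(\xi_l^1,\xi_l^2)$, $l\ne i$, are then independent. Each consists either of two independent draws, or of two draws without replacement from an urn with at least $\mathrm{const}\cdot M$ balls of each colour. Lemma 4.3 gives

$$\mathbb E_n[f_i^1f_i^2\mid X_i,R_i]\le(1+o(1))\,\mathbb E_n[f_i^1\mid R_i,\xi_i^1]\ \mathbb E_n[f_i^2\mid R_i,\xi_i^2]+\mathrm{negl}.$$

Given $R_i$, the entries $\xi_i^1$ and $\xi_i^2$ are again draws without replacement. Hence $\mathbb E_n[f_i^1f_i^2]\le(1+o(1))\mathbb E_n\rho_i^2+\mathrm{negl}$. Adding the three contributions proves (ii). □

## 5. Concluding remarks

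For patterns with a fixed law and local, order-independent learning, the optimal fixed-point capacity is $N/(\gamma_1\log N)$ for a given pattern and $N/(2\gamma_1\log N)$ for all patterns. In the ternary case the Hamiltonian of remark 2.1 attains both. Nonlinear synapses and more elaborate neurons cannot improve these constants. Above the first of these loads, a parity constraint keeps the optimal fraction $1/k$ of the patterns stable. By theorem 3.3, however, only a vanishing fraction can then be recovered in one step from every single error.

We have not treated the jump points $\gamma=\gamma_k$, laws $\pi$ that vary with $N$, or retrieval in several steps by networks with self-interaction. Our upper bounds also do not apply to the error-tolerant notion of storage, for which the capacity is at least linear in $N$ [LV05].
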